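\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The Cost of Unknown Shifts in Multi-Channel Time Encoding of Bounded Bandlimited Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical integrate-and-fire channels that share an input fire at different times if their integrators are shifted. Adam, Scholefield and Vetterli showed that $M$ such channels multiply the recoverable bandwidth by $M$, even when the shifts are unknown. Their signals have finite energy, so they fade away, and this calibrates the channels.

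We ask which signals are still determined when nothing is assumed to fade. We consider $M\ge2$ ideal channels, observed for all time, and inputs with spectrum in $[-\Omega,\Omega]$ and amplitude bounded strictly below the bias. The answer depends on whether the input is locked, that is, repeats after a whole number of spikes.

We show that every input that is not locked is determined, for almost all initial integrator values, if $M-1$ of the channels together fire above the Nyquist rate. For inputs with a uniform firing rate, this is within one channel of optimal. For locked inputs we find the exact condition. If the input first repeats in step with the channels after $N$ spikes and a time $P$, it is determined for almost all initial values when $M(N-1)\ge2\lfloor\Omega P/2\pi\rfloor$, and for none otherwise.
\end{abstract}

\section{Introduction}

A classical sampler reads amplitudes at times set by a clock. A neuron has no clock, and reports the times at which its accumulated input reaches a threshold. The time encoding machine (TEM) of Lazar and T\'oth~\cite{lazar} is a model of this second kind of sampling.

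When several devices sample one signal, they have to be calibrated against each other. For classical samplers, the unknowns are the offsets between the clocks. For identical TEMs, they are the shifts between the integrators. Adam, Scholefield and Vetterli~\cite{adam} found that these shifts need not be known. Consider $M$ machines with bias $b$, integrator constant $\kappa$, threshold $\delta$ and distinct integrator values. They recover a finite-energy input with a convergent integral, amplitude at most $c<b$ and spectrum in $[-\Omega,\Omega]$, provided that
\begin{equation}\label{eq:asv}
\Omega<\frac{M\pi(b-c)}{2\kappa\delta}.
\end{equation}

A bandlimited signal of finite energy tends to zero in the remote past. There, the machines integrate little but their bias, and the shifts can be read off the spike times. A sustained tone, a periodic waveform or a stationary signal offers no such quiet period. This leads to our question: \emph{which signals calibrate the machines by themselves?}

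In this paper, both the input and the signals it could be confused with are arbitrary bandlimited functions with amplitude bounded strictly below $b$. Let $\rho$ be the firing rate of one channel. If the shifts are known and the integrator values are distinct, then $\Omega<M\pi\rho$ suffices for uniqueness. Call an input \emph{locked} if it has a period during which each channel fires a whole number $N$ of times, and take $N$ minimal. For $M\ge2$ channels with unknown shifts, we prove the following.
\begin{enumerate}
\item \emph{Every} input that is not locked is determined by its spikes, for almost all initial integrator values, if
\[\Omega<(M-1)\pi\rho\]
(Theorem~\ref{thm:main}). One channel pays for all the shifts. No decay, stationarity or randomness of the input is assumed.
\item A locked input is determined for almost all initial values if
\begin{equation}\label{eq:crit}
\Omega<\frac{2\pi\rho}{N}\left(\left\lfloor\frac{M(N-1)}{2}\right\rfloor+1\right),
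\end{equation}
and for no initial values otherwise (Theorem~\ref{thm:locked}). For large $M$, the shifts thus cost about a fraction $1/N$ of the channels. For $N=1$, any number of channels does no better than two.
\end{enumerate}

We also show that the exceptional initial values in the first statement must in general depend on the input. Under~\eqref{eq:asv}, almost all initial values determine an open dense set of inputs without the extra channel.

All our results concern uniqueness from exact spike times on the whole real line. We do not settle whether the extra channel can be dropped for every input that is not locked.

\section{Background and Motivation}

\subsection{Previous Work on Unknown Integrator Values}

The setup of~\cite{adam} was extended to mixtures of signals and to video in~\cite{mixed,async}. The closest result to ours is~\cite[Cor.~2]{async}. It treats a fixed finite-dimensional model, such as trigonometric polynomials of known period, with coefficients drawn from a continuous distribution. There, an unknown integrator value costs one spike per machine. The quantity $M(N-1)$ in~\eqref{eq:crit} is a count of the same kind. We show that it is exact for each individual locked input, without the decoder being told that the input is periodic.

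Thao, Rzepka and Mi\'skowicz~\cite{thao} identified the limit of the multi-channel projection algorithm as a pseudo-inverse in a Hilbert space. Multi-channel schemes have also been developed for bandpass signals~\cite{liu}, for signals with finite rate of innovation~\cite{kamath} and, with a mixer in each channel, for shift-invariant spaces~\cite{naaman}. We are not aware of an earlier result that says which individual non-decaying signals are determined by identical channels with unknown shifts.

\subsection{Why Decay Matters}

Let $\rho_0=b/(2\kappa\delta)$. With zero input, each channel fires once every $1/\rho_0$ seconds. The tone $a\cos(2\pi\rho_0t)$, with $0<a<b$, has integral zero over every interval of that length. It therefore produces exactly the same spikes, on any number of channels, from other initial integrator values. Hence~\eqref{eq:asv} does not guarantee uniqueness among bounded signals. The difficulty is to rule out less visible ambiguities in an infinite-dimensional class of signals.

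\subsection{Foundations for the Proofs}

The proof of Theorem~\ref{thm:main} borrows from three sources. We compare the number of polynomials in given functions with the number of zeros they can have, as is done in transcendence theory~\cite{lang}. We then apply a theorem of Bogomolov, Pirutka and Silberstein on disjoint hypersurfaces~\cite{bps}, which builds on work of Totaro and Pereira. Finally, we pass to a common right factor of two functions, in the spirit of Eremenko and Rubel~\cite{er}, and use the Edrei--Fuchs extension~\cite{ef} of P\'olya's theorem on compositions.

Theorem~\ref{thm:locked} rests on the algebraic independence of the exponentials of spike times, which we derive from Ax's theorem~\cite{ax}. It is an instance of a phenomenon found by Rosenlicht for autonomous differential equations; see~\cite{npt} for the general theory. The results that we quote are stated in Appendix~\ref{app:old}.

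\section{Single-Channel TEM}

\subsection{Signals and Spike Trains}

Let $\B_\Omega$ be the complex space of entire functions of exponential type at most $\Omega$ that are bounded on $\R$. These are the bounded functions with spectrum in $[-\Omega,\Omega]$. We write $\|\cdot\|_\infty$ for the supremum on $\R$. The positive parameters $\Omega,\kappa,\delta,b$ are fixed and known.

\begin{definition}
An \emph{input} is a real $x\in\B_\Omega$ with $\|x\|_\infty<b$. A \emph{TEM} integrates $(x+b)/\kappa$. Whenever its integrator reaches $\delta$, it emits a spike and the integrator returns to $-\delta$.
\end{definition}

To an input $x$ we associate
\begin{equation}
F(t)=\frac1{2\kappa\delta}\int_0^t\big(b+x(s)\big)\,ds .
\end{equation}
This function is entire, of exponential type at most $\Omega$. On $\R$, its derivative lies between two positive constants, so it has a real-analytic inverse $\tau:\R\to\R$.

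If the integrator has value $y$ at time $0$, we call $\theta=(\delta-y)/(2\delta)\bmod1$ the \emph{phase} of the machine. Its spike times form the \emph{train}
\begin{equation}
\Lambda_\theta=\{\tau(\theta+k):k\in\Z\}.
\end{equation}
Trains with distinct phases are disjoint and interleaved.

\subsection{Firing Rate and Locking}

\begin{definition}
The \emph{firing rate} of $x$ is
\[\rho=\limsup_{r\to\infty}\frac{F(r)-F(-r)}{2r}\ \ge\ \frac{b-\|x\|_\infty}{2\kappa\delta}.\]
It is \emph{uniform} if $(F(s+r)-F(s))/r\to\rho$ as $r\to\infty$, uniformly in $s$.
\end{definition}

Finite-energy inputs and almost periodic inputs have a uniform rate. We need uniformity only in Proposition~\ref{prop:nyq}.

\begin{definition}
The input is \emph{locked} if
\begin{equation}\label{eq:lock}
F(t+P)=F(t)+N,\qquad t\in\R,
\end{equation}
for some $P>0$ and some integer $N\ge1$. The least such $N$ is the \emph{locking number}, and then $P=N/\rho$.
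\end{definition}

Constant inputs have locking number $1$. A nonconstant input is locked exactly when it is periodic and $\rho P_0$ is rational, where $P_0$ is its least period. The locking number is then the numerator of $\rho P_0$ in lowest terms.

\section{M-Channel TEM}

\subsection{Identifiability with Unknown Shifts}

An $M$-channel TEM feeds one input to $M$ machines with phases $\bth=(\theta_1,\dots,\theta_M)\in[0,1)^M$. The integrator shifts of~\cite{adam} are the numbers $2\delta(\theta_i-\theta_{i+1})\bmod2\delta$. The words ``almost every $\bth$'' refer to Lebesgue measure.

\begin{definition}
The input $x$ is \emph{identifiable} at $\bth$ if no other input, with any phases, produces the same $M$ trains.
\end{definition}

Given $x$, define the linear space
\[V(\bth)=\{H\in\B_\Omega: H\text{ is constant on each }\Lambda_{\theta_i}\}.\]
The constant may depend on $i$. We use the same notation for any number of phases.

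\begin{lemma}\label{lem:amb}
The input $x$ is identifiable at $\bth$ if and only if $V(\bth)$ contains only constants.
\end{lemma}
\begin{proof}
Let $\tilde x\ne x$ produce the same trains, and let $\tilde F$ be associated with $\tilde x$. Both $F$ and $\tilde F$ increase by $1$ between consecutive spikes of a channel. So $H=\tilde F-F$ is constant on each train. It is bounded, because $H'$ and the gaps between spikes are bounded. Thus $H$ is a nonconstant element of $V(\bth)$.

Conversely, let $H\in V(\bth)$ be nonconstant. Taking its real or imaginary part on $\R$ and subtracting a constant, we may assume that $H$ is real and $H(0)=0$. Let $v_i$ be its value on $\Lambda_{\theta_i}$. For small $\epsilon>0$, the function $\tilde x=x+2\kappa\delta\epsilon H'$ is an input. Its associated function $F+\epsilon H$ maps $\Lambda_{\theta_i}$ onto $\theta_i+\epsilon v_i+\Z$. Hence $\tilde x$ produces the same trains with phases $\theta_i+\epsilon v_i$.
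\end{proof}

\begin{lemma}\label{lem:zero}
Take $m$ distinct phases and let $\sigma<m\pi\rho$. A function in $\B_\sigma$ that vanishes on their trains is zero. In particular, $\dim V(\theta_1,\dots,\theta_m)\le m$ if $\Omega<m\pi\rho$.
\end{lemma}
\begin{proof}
The trains have at least $m(F(r)-F(-r)-1)$ points in $[-r,r]$. Apply Fact~\ref{f:bern}.
\end{proof}

Suppose for a moment that the phases are distinct and the shifts are known. The values of $\tilde F-F$ on two trains then differ by an integer. They differ by less than $1$, since the trains interleave, so they are equal. Lemma~\ref{lem:zero} now gives uniqueness whenever $\Omega<M\pi\rho$. This is the benchmark against which we measure the cost of unknown shifts.

\subsection{Uniqueness for Inputs That Are Not Locked}

We show in three steps that an input which is ambiguous for too many phases must be locked.

Say that a space $W\subset\B_\Omega$ containing the constants \emph{separates} two phases $\theta$ and $\eta$ if some $H\in W$ equals $0$ on $\Lambda_\theta$ and $1$ on $\Lambda_\eta$. This relation is symmetric. The first step collects many ambiguities in a single finite-dimensional space. It is the only step that uses the extra channel.

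\begin{lemma}\label{lem:fin}
Let $M\ge2$ and $\Omega<(M-1)\pi\rho$. Assume that the set of $\bth$ at which $x$ is not identifiable is not a null set. Then there are a finite-dimensional space $W\subset\B_\Omega$ containing the constants and an uncountable set $\Theta\subset[0,1)$ such that $W$ separates any two distinct elements of $\Theta$.
\end{lemma}
\begin{proof}
For $i\ne j$, let $A_{ij}$ be the set of $\bth$ with distinct entries for which some $H\in V(\bth)$ is $0$ on train $i$ and $1$ on train $j$. If we also impose a bound on $\|H\|_\infty$, this condition is closed, by Fact~\ref{f:bern}. So $A_{ij}$ is a Borel set.

By Lemma~\ref{lem:zero}, a nonconstant $H\in V(\bth)$ cannot take one value on $M$ distinct trains. By Lemma~\ref{lem:amb}, one of these sets, say $A_{12}$, therefore has positive measure. Fix $\theta_3,\dots,\theta_M$ so that its section $A\subset[0,1)^2$ has measure $|A|>0$.

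Translation is continuous in $L^1$, so there are distinct numbers $s_1,s_2,\dots$ with
\[\big|A\setminus(A-(0,s_j))\big|<2^{-j-1}|A|.\]
The intersection of the sets $A-(0,s_j)$ has positive measure. By Fubini's theorem, there are a set $E$ of positive measure and distinct phases $\eta_1,\eta_2,\dots$ such that $(\theta,\eta_j)\in A$ for all $\theta\in E$ and all $j$.

Write $V_\theta=V(\theta,\theta_3,\dots,\theta_M)$. For $\theta\in E$ and for $\theta=\eta_j$, this space involves $M-1$ distinct phases, so it is finite-dimensional by Lemma~\ref{lem:zero}. For $\theta\in E$ and $j\ge1$, choose
\[H_{\theta,j}\in V_\theta\cap V_{\eta_j}\]
equal to $0$ on $\Lambda_\theta$ and to $1$ on $\Lambda_{\eta_j}$. For fixed $\theta$, all these functions lie in $V_\theta$. Hence they are spanned by the first $J(\theta)$ of them, for some finite $J(\theta)$. Choose an infinite set $E'\subset E$ on which $J(\theta)$ has a single value $J$. Then
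\[W=V_{\eta_1}+\dots+V_{\eta_J}\]
is finite-dimensional and contains $H_{\theta,j}$ for all $\theta\in E'$ and \emph{all} $j$. It thus separates every pair in $E'\times\{\eta_1,\eta_2,\dots\}$.

We now extend this by analyticity. For $(\theta,\eta)\in\R^2$, let $r_0(\theta,\eta)$ be the rank of the family of linear forms
\[H(\tau(\theta+k))-H(\tau(\theta)),\quad H(\tau(\eta+k))-H(\tau(\eta)),\]
where $k\in\Z$ and $H$ ranges over $W$. Let $r_1(\theta,\eta)$ be the rank after adding the form $H(\tau(\eta))-H(\tau(\theta))$. A pair is separated exactly when $r_1>r_0$.

Each rank takes its maximal value outside the zero set of a nonzero real-analytic minor. Let $\Delta(\theta,\eta)$ be the product of the two minors, an empty minor being $1$. A nonzero real-analytic function on $\R^2$ cannot vanish on a product of two bounded infinite sets. So $\Delta\ne0$ at some separated pair, and $\max r_1>\max r_0$. Consequently, every pair with $\Delta\neq0$ is separated.

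Discard the finitely many $\theta\in[0,1)$ with $\Delta(\theta,\cdot)\equiv0$. Each remaining phase is separated from all but finitely many others. A maximal pairwise separated set $\Theta$ of remaining phases is therefore uncountable.
\end{proof}

Each function found so far is only known to be constant on a few trains. The second step combines them into one function that is periodic along all trains.

\begin{lemma}\label{lem:per}
Under the assumptions of Lemma~\ref{lem:fin}, there are an integer $L\ge1$ and a nonconstant meromorphic function $G=H_1/H_2$, with $H_1,H_2\in\B_\sigma$ for some $\sigma$, such that
\begin{equation}\label{eq:per}
G(\tau(u+L))=G(\tau(u)),\qquad u\in\R.
\end{equation}
\end{lemma}
\begin{proof}
Let $w_1,\dots,w_d$ be a basis of $W$, and let $\gamma=(w_1,\dots,w_d)$. Let $X\subset\C^d$ be the Zariski closure of $\gamma(\R)$, and $Z_\theta\subset X$ that of $\gamma(\Lambda_\theta)$.

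The coordinate ring of $X$ is the algebra generated by the entire functions $w_j$, which has no zero divisors. So $X$ is irreducible. Its dimension $n$ is at least $1$, since $W$ contains a nonconstant function. For $\theta\in\Theta$, the sets $Z_\theta$ are nonempty. They are pairwise disjoint, because for any two of them some linear function is $0$ on one and $1$ on the other. Hence they have dimension at most $n-1$.

We claim that the dimension is exactly $n-1$ for all but countably many $\theta\in\Theta$. Let $\mathcal A_D$ be the space of functions that are polynomials of degree at most $D$ in the $w_j$. It lies in $\B_{D\Omega}$. Since $n$ of the $w_j$ are algebraically independent, $\dim\mathcal A_D\ge\binom{D+n}{n}$.

Let $h_\theta(D)$ be the rank of the restriction of $\mathcal A_D$ to $\Lambda_\theta$, and let $h(D)=\max_\theta h_\theta(D)$. By Lemma~\ref{lem:zero}, restriction to any $MD$ distinct trains is injective on $\mathcal A_D$. Therefore
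\begin{equation}\label{eq:hilb}
h(D)\ge\frac1{MD}\binom{D+n}{n}\ge\frac{D^{n-1}}{M\,n!}.
\end{equation}
Minors are analytic in $\theta$, so for each $D$ we have $h_\theta(D)=h(D)$ for all but finitely many $\theta\in[0,1)$. On the other hand, $h_\theta$ is the affine Hilbert function of $Z_\theta$, so $h_\theta(D)=O(D^{\dim Z_\theta})$. Together with~\eqref{eq:hilb}, this proves the claim. We remove the countably many exceptions from $\Theta$.

Next we find a nonconstant rational function $p/q$ on $X$ with the following property. For uncountably many $\theta$, there are integers $k<l$ such that $q\ne0$ at the points $\gamma(\tau(\theta+k))$ and $\gamma(\tau(\theta+l))$, and $p/q$ has the same value at both.

If $n=1$, each $Z_\theta$ is finite, and any nonconstant coordinate function will do.

If $n\ge2$, choose an irreducible component $Y_\theta$ of $Z_\theta$ of dimension $n-1$. A proper closed subset of $X$ contains only finitely many of the $Y_\theta$. So uncountably many of them meet the smooth locus $X^\circ$, where they give disjoint irreducible hypersurfaces. By Fact~\ref{f:bps}, there is a nonconstant morphism from $X^\circ$ to a curve that is constant on each of these hypersurfaces.

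Compose this morphism with a nonconstant rational function on the curve. On some nonempty Zariski open set $O\subset X^\circ$, the result is a quotient $p/q$ of polynomials with $q\ne0$. All but finitely many $Y_\theta$ meet $O$. As $Y_\theta$ is a component of $Z_\theta$, the set $\gamma(\Lambda_\theta)\cap Y_\theta$ is Zariski dense in $Y_\theta$. Since $\dim Y_\theta\ge1$, infinitely many of its points then lie in $O$. This gives the property.

Finally, put $G=(p\circ\gamma)/(q\circ\gamma)$. It is nonconstant because $\gamma(\R)$ is Zariski dense in $X$. A single pair $(k,l)$ serves for uncountably many $\theta$, so the identity theorem gives~\eqref{eq:per} with $L=l-k$.
\end{proof}

The third step turns periodicity in the spike count $u$ into periodicity in time.

\begin{lemma}\label{lem:rigid}
If a nonconstant quotient $G$ of two functions in $\B_\sigma$ satisfies~\eqref{eq:per} for an integer $L\ge1$, then $x$ is locked.
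\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:proofs}.
\end{proof}

Lemmas~\ref{lem:fin}, \ref{lem:per} and~\ref{lem:rigid} together prove our main result.

\begin{thm}\label{thm:main}
Let $x\in\B_\Omega$ be real, with $\|x\|_\infty<b$ and firing rate $\rho$, and let $M\ge2$. If $x$ is not locked and
\[\Omega<(M-1)\pi\rho,\]
then $x$ is identifiable at almost every $\bth\in[0,1)^M$.
\end{thm}

In particular, the conclusion holds for every input with $\|x\|_\infty\le c$ that is not locked, if~\eqref{eq:asv} holds with $M-1$ in place of $M$.

\subsection{Uniqueness for Locked Inputs}

Let $x$ have locking number $N$, and let $P=N/\rho$. The $P$-periodic elements of $\B_\Omega$ form the space $\mathcal T$ of Laurent polynomials in $e^{2\pi\ii t/P}$ with exponents between $-K$ and $K$, where
\[K=\lfloor\Omega P/2\pi\rfloor .\]
By~\eqref{eq:lock}, a function $H\in\mathcal T$ lies in $V(\bth)$ exactly when
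\begin{equation}\label{eq:sys}
H(\tau(\theta_i+k))=H(\tau(\theta_i))
\end{equation}
for $1\le i\le M$ and $1\le k<N$.

The $N$ spikes of a channel in one period are controlled by a single phase, so these $M(N-1)$ equations could have hidden dependencies. The next lemma excludes this for every locked input.

\begin{lemma}\label{lem:ind}
If $N\ge2$, the functions
\[z_k(u)=e^{2\pi\ii\,\tau(u+k)/P},\qquad0\le k<N,\]
are algebraically independent over $\C$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:proofs}.
\end{proof}

\begin{thm}\label{thm:locked}
Let $M\ge2$, and let $x$ be an input with locking number $N$ and firing rate $\rho$. Put $P=N/\rho$. If
\begin{equation}\label{eq:count}
M(N-1)\ge2\lfloor\Omega P/2\pi\rfloor,
\end{equation}
then $x$ is identifiable at almost every $\bth$. Otherwise it is identifiable at no $\bth$.
\end{thm}
\begin{proof}
Modulo constants, $\mathcal T$ has dimension $2K$. If~\eqref{eq:count} fails, then~\eqref{eq:sys} has a nonconstant solution for every $\bth$, and Lemma~\ref{lem:amb} applies.

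Assume~\eqref{eq:count}, and let the phases be distinct. Since $M\ge2$, we have $MN\ge2K+2>\Omega P/\pi$, that is, $\Omega<M\pi\rho$. For $H\in V(\bth)$, the function $H(\cdot+P)-H$ vanishes on all $M$ trains, so it is zero by Lemma~\ref{lem:zero}. Hence $V(\bth)\subset\mathcal T$. If $K=0$ we are done, so let $K\ge1$, which forces $N\ge2$.

First replace the points $z_k(\theta_i)$ in~\eqref{eq:sys} by free variables $z_{ik}\in\C\setminus\{0\}$. Fix the $z_{i0}$ and choose the other points one at a time. As long as a nonconstant $H$ solves the equations imposed so far, choose the next point so that $H$ violates the next equation. After $2K$ steps only constants remain. Thus some $2K\times2K$ minor of the system, on the nonconstant monomials, is a nonzero Laurent polynomial in the $z_{ik}$.

By Lemma~\ref{lem:ind}, distinct Laurent monomials in the $z_k(u)$ are linearly independent functions of $u$. Their products in the separate variables $\theta_1,\dots,\theta_M$ are then linearly independent too. Substituting $z_{ik}=z_k(\theta_i)$ therefore turns the minor into a nonzero real-analytic function of $\bth$. Its zero set is null, and outside it $V(\bth)$ contains only constants.
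\end{proof}

Condition~\eqref{eq:count} is equivalent to~\eqref{eq:crit}. Above twice the Nyquist rate, the two theorems leave a single obstruction.

\begin{cor}
Let $M\ge2$, and let $x$ be an input with $\Omega<M\pi\rho/2$. If $x$ has locking number $1$ and $\Omega\ge2\pi\rho$, it is identifiable at no $\bth$. In every other case it is identifiable at almost every $\bth$. The factor $1/2$ cannot be replaced by a larger constant independent of $M$.
\end{cor}
\begin{proof}
If $x$ is not locked, use $M/2\le M-1$. If $N\ge2$, then
\[2K\le N\Omega/(\pi\rho)<MN/2\le M(N-1).\]
If $N=1$, condition~\eqref{eq:count} reads $\Omega<2\pi\rho$. Finally, the input $a\cos(\pi\rho_0t)$, with $0<a<b$, has $N=2$ and $\rho=\rho_0$. It violates~\eqref{eq:crit} at $\Omega=(\lfloor M/2\rfloor+1)\pi\rho_0$.
\end{proof}

\section{Examples and Limits of the Guarantees}

\subsection{A Pure Tone}

Take $M=10$ and $\Omega=8\pi\rho_0$. Let
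\[x(t)=a\cos(2\pi\nu\rho_0t),\qquad0<a<b/5,\quad0<\nu\le1,\]
so that~\eqref{eq:asv} holds with $c=a$. If $\nu$ is irrational, Theorem~\ref{thm:main} applies. If $\nu$ is rational, the locking number $N$ is its denominator, and~\eqref{eq:count} reads $10(N-1)\ge8N$. So the tone is identifiable at almost every $\bth$, except at the six frequencies
\[\nu=\tfrac14,\ \tfrac13,\ \tfrac12,\ \tfrac23,\ \tfrac34,\ 1,\]
where it is identifiable at none.

\subsection{The Extra Channel}

The usual density obstruction shows that, for a uniform rate, Theorem~\ref{thm:main} loses at most one channel.

\begin{prop}\label{prop:nyq}
If $x$ has uniform firing rate $\rho$ and $\Omega>M\pi\rho$, then $x$ is identifiable at no $\bth$.
\end{prop}
\begin{proof}
Add one point to the union of the trains. The resulting set is uniformly discrete and has upper uniform density at most $M\rho$. By Fact~\ref{f:beur}, some $H\in\B_\Omega$ is $0$ on the trains and $1$ at the added point. Apply Lemma~\ref{lem:amb}.
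\end{proof}

Inputs with a large locking number lose almost nothing in~\eqref{eq:crit}. Approximating by such inputs restores the full bound~\eqref{eq:asv} for typical bounded signals.

\begin{prop}\label{prop:gen}
Let $M\ge2$ and $0<c<b$, and assume~\eqref{eq:asv}. Let $\mathcal K$ be the set of inputs with $\|x\|_\infty\le c$, with the topology of locally uniform convergence. For almost every $\bth$, the inputs identifiable at $\bth$ form an open dense subset of $\mathcal K$.
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Choosing the Initial Values}

One might hope that a good choice of phases, such as equal spacing, makes Theorem~\ref{thm:main} hold for all inputs at once. In general, no choice does.

\begin{prop}\label{prop:bad}
Let $\Omega>2\pi\lceil M/4\rceil\rho_0$. For every $\bth$ with distinct entries, there is a nonzero input of finite energy that is not identifiable at $\bth$.
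\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app:proofs}.
\end{proof}

Such an input is not locked and has rate $\rho_0$. For $M=4$ and for $M\ge6$, the bandwidths in Proposition~\ref{prop:bad} overlap with those in Theorem~\ref{thm:main}. There is no conflict with~\cite{adam}, because the competing signal that we construct does not decay.

Random initialization of the integrators was suggested in~\cite{adam} as a way to avoid small shifts. Our results give it a second role. For each input covered by Theorem~\ref{thm:main}, uniformly random phases succeed with probability one, although in this range every fixed choice fails for some such input.

\section{Conclusion}

We have studied what unknown integrator shifts cost when bandlimited signals are bounded but need not decay. For almost all initial values, the cost is at most one channel unless the input is locked. For a locked input, it is one spike per channel in each period, and~\eqref{eq:count} is the exact condition for uniqueness.

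Two questions remain. We do not know whether $\Omega<M\pi\rho$ already suffices in Theorem~\ref{thm:main}. We also give no bounds on noise sensitivity, and it would be useful to know how it grows as an input approaches one with a small locking number.

\appendices
\section{Previous Results}\label{app:old}

\begin{fact}[See~\cite{levin}]\label{f:bern}
If $H\in\B_\sigma$, then $|H(z)|\le\|H\|_\infty e^{\sigma|\operatorname{Im}z|}$ and $\|H'\|_\infty\le\sigma\|H\|_\infty$. Closed balls of $\B_\sigma$ are compact under locally uniform convergence. If $H\ne0$ has $n(r)$ zeros in $|z|\le r$, then, by the Cartwright--Levinson theorem,
\[\limsup_{r\to\infty}\frac{n(r)}{2r}\le\frac{\sigma}{\pi}.\]
\end{fact}

\begin{fact}[{Bogomolov, Pirutka and Silberstein~\cite[Thm.~1.4]{bps}}]\label{f:bps}
Let a normal complex variety contain an uncountable family of pairwise disjoint, reduced, connected subvarieties of codimension one. Then it has a nonconstant morphism to a normal curve such that each member of the family lies in a fiber.
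\end{fact}

\begin{fact}[Edrei and Fuchs~\cite{ef}]\label{f:ef}
If $R$ is meromorphic on $\C$ and not of order zero, and $\Pi$ is entire and not a polynomial, then $R\circ\Pi$ has infinite order.
\end{fact}

\begin{fact}[Ax~\cite{ax}]\label{f:ax}
Let $y_1,\dots,y_r$ be complex-valued analytic functions on an interval. If no nontrivial integer combination of them is constant, then $\C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\C$.
\end{fact}

\begin{fact}[Beurling~\cite{beurling}]\label{f:beur}
Let $\Lambda\subset\R$ be uniformly discrete, with upper uniform density
\[\lim_{r\to\infty}\ \sup_s\frac{\#(\Lambda\cap[s,s+r])}{r}<\frac{\Omega}{\pi}.\]
Then every bounded function on $\Lambda$ is the restriction of an element of $\B_\Omega$.
\end{fact}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
We use the classical Riemann surface of an analytic curve~\cite[\S\S2--3]{weyl}. A \emph{branch} is a germ at $0$ of an injective holomorphic map $\phi$ into $\C\times\widehat\C$ with nonconstant coordinates, taken up to a holomorphic change of parameter. Recentering $\phi$ at points near $0$ gives a chart. With these charts, each connected component of the set of branches is a Riemann surface. The two coordinates of $\phi(0)$ define on it a holomorphic function $U$ and a meromorphic function $R$.

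Near any $t_0\in\C$, the map $(F,G)$ factors holomorphically through a unique branch. Indeed, choose a local coordinate $s$ with $F=F(t_0)+s^m$, and use as parameter the highest power of $s$ in which both $F$ and $G$ can be expanded. We obtain a nonconstant holomorphic map $\Pi$ from $\C$ into one component $S$, with
\[F=U\circ\Pi,\qquad G=R\circ\Pi .\]

Adding $L$ to the first coordinate is a biholomorphic map $T$ of the set of branches. For real $u$, the branch $\Pi(\tau(u))$ is the germ at $u$ of the graph of $G\circ\tau$. So~\eqref{eq:per} gives
\begin{equation}\label{eq:T}
T(\Pi(\tau(u)))=\Pi(\tau(u+L)).
\end{equation}
Hence $T$ is an automorphism of $S$, with $U\circ T=U+L$ and $R\circ T=R$.

The surface $S$ receives a nonconstant map from $\C$, so its universal cover is not the disc. It is not compact, because $U$ is nonconstant. By uniformization, $S$ is $\C$ or $\C\setminus\{0\}$. In the second case, $T^2(z)=\lambda z$ for some $\lambda\ne0$. Comparing constant Laurent coefficients in $U(\lambda z)=U(z)+2L$ gives a contradiction. So $S=\C$. As $T$ has no fixed point, we may choose the coordinate so that $T(z)=z+1$.

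Now $R$ is nonconstant and periodic, so its order is at least $1$. The function $G=H_1/H_2$ has order at most $1$. By Fact~\ref{f:ef}, $\Pi$ is a polynomial, say of degree $e\ge1$.

Pick $z_0$ such that $a=R(z_0)$ is finite. The nonzero function $H_1-aH_2\in\B_\sigma$ vanishes on $\Pi^{-1}(z_0+\Z)$. For large $r$, the number of points of this set in $|t|\le r$ is at least a positive constant times $r^e$. Fact~\ref{f:bern} forces $e=1$. By~\eqref{eq:T}, $\tau(u+L)-\tau(u)$ is then a constant $P$, which is positive because $\tau$ increases. Thus $F(t+P)=F(t)+L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ind}]
We have $F(t)=\rho t+Q(e^{2\pi\ii t/P})$ for a Laurent polynomial $Q$, which is nonconstant because $N\ge2$. With $\tau_k(u)=\tau(u+k)$, this gives
\begin{equation}\label{eq:kepler}
\rho\,\tau_k+Q(z_k)=u+k .
\end{equation}

Suppose that $\{z_k\}_{k\in I}$ is a minimal algebraically dependent subfamily. No $z_k$ is constant, so $r=|I|\ge2$. By~\eqref{eq:kepler}, the functions $\tau_k$ and $z_k$, $k\in I$, lie in the field generated by $u$ and these $z_k$. That field has transcendence degree at most $r$.

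By Fact~\ref{f:ax}, $\sum_{k\in I}m_k\tau_k$ is constant for some integers $m_k$, not all zero. Then $\prod z_k^{m_k}$ is constant, so all the $m_k$ are nonzero, by minimality. Each $\rho\tau_k-u$ is bounded on $\R$, so $\sum m_k=0$. It now follows from~\eqref{eq:kepler} that
\begin{equation}\label{eq:Q}
\sum_{k\in I}m_kQ(z_k)\ \text{ is constant.}
\end{equation}

If $I=\{k,l\}$, then $\tau_k-\tau_l$ is constant. So~\eqref{eq:lock} holds, for some period, with $|k-l|<N$ in place of $N$. This contradicts the definition of $N$.

If $r\ge3$, fix $l\in I$, and put $\zeta_k=\exp(2\pi\ii\,\tau_k/(m_lP))$ for $k\in I\setminus\{l\}$. Then $z_k=\zeta_k^{m_l}$, so the $\zeta_k$ are algebraically independent, by minimality. Moreover, $z_l$ is a nonzero constant times $\prod_{k\ne l}\zeta_k^{-m_k}$. Hence $Q(z_l)$ contains a monomial that involves at least two of the $\zeta_k$. Every other term of~\eqref{eq:Q} involves only one of them. That monomial cannot cancel, which is a contradiction.
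\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
\emph{Density.} Let $x\in\mathcal K$, and put $x_\epsilon(t)=(1-\epsilon)x((1-\epsilon)t)$ for small $\epsilon>0$. Let $w(s)=\sin^2(\pi s)/(\pi s)^2$, whose integer translates sum to $1$. For large $L$, the function
\[\sum_{k\in\Z}x_\epsilon(t+kL)\,w(t/L+k)\]
is an $L$-periodic element of $\B_\Omega$, bounded by $(1-\epsilon)c$. It tends to $x_\epsilon$ locally uniformly as $L\to\infty$. If it is constant, add a small multiple of $\cos(2\pi t/L)$.

By adding a small constant, we can then make $\rho P_0$ a rational number with an arbitrarily large numerator $N$. For large $N$, condition~\eqref{eq:asv} gives
\[2K\le\frac{N\Omega}{\pi\rho}\le N\,\frac{2\kappa\delta\,\Omega}{\pi(b-c)}\le M(N-1).\]
So the locked inputs that satisfy~\eqref{eq:count} are dense in $\mathcal K$. As $\mathcal K$ is compact and metrizable, countably many of them are dense. By Theorem~\ref{thm:locked}, these are all identifiable at almost every $\bth$.

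\emph{Openness.} Let $\bth$ have distinct entries, and let $x_j\to x$ in $\mathcal K$, with no $x_j$ identifiable. By Lemma~\ref{lem:amb}, there is $H_j\in\B_\Omega$ with $\|H_j\|_\infty=1$ that is constant on each train of $x_j$ and zero on the first. Let $v^{(j)}\in\C^M$ list its values on the trains. Along a subsequence, $v^{(j)}\to v$ and $H_j\to H$ locally uniformly. Each spike time converges as well, so $H$ equals $v_i$ on train $i$ of $x$. If $v\neq0$, then $H$ is nonconstant because $v_1=0$, and $x$ is not identifiable.

It remains to exclude $v=0$. Choose $s_j$ with $|H_j(s_j)|\ge1/2$, and let $F_j$ be associated with $x_j$. Along a further subsequence, $x_j(\cdot+s_j)\to x^*\in\mathcal K$, $H_j(\cdot+s_j)\to H^*\ne0$, and $F_j(s_j)\to\beta$ modulo $1$. If $v=0$, then $H^*$ vanishes on the trains of $x^*$ with the $M$ distinct phases $\theta_i-\beta$. By~\eqref{eq:asv}, this contradicts Lemma~\ref{lem:zero}.
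\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bad}]
Scale time so that $\rho_0=1$. Put $\omega=2\pi\lceil M/4\rceil<\Omega$ and $\Lambda=\bigcup_i(\theta_i+\Z)$. Let $\mathcal E_\sigma$ be the Hilbert space of real $L^2$ functions in $\B_\sigma$. For $U,Y\in\mathcal E_\Omega$ and a real sequence $d\in\ell^2(\Lambda)$, consider the equations
\begin{align}
d_\lambda+U(\lambda+d_\lambda)&=0,\label{eq:i1}\\
\cos\omega(\lambda+d_\lambda)-\cos\omega\lambda+Y(\lambda+d_\lambda)&=0,\label{eq:i2}\\
U(0)&=0,\label{eq:i3}
\end{align}
where $\lambda$ ranges over $\Lambda$.

The left sides define a smooth map into $\ell^2\times\ell^2\times\R$. To see this, expand them in powers of $d$. The Bernstein and Plancherel--P\'olya inequalities~\cite{levin} give $\|U^{(j)}|_\Lambda\|_{\ell^2}\le C\Omega^j\|U\|_2$, and $\ell^2$ is a Banach algebra under pointwise multiplication, so the series converge. The derivative at the origin is
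\[(U,Y,d)\mapsto\big(d+U|_\Lambda,\ \ Y|_\Lambda-\omega\sin(\omega\lambda)\,d,\ \ U(0)\big).\]

We check that this derivative is onto. Every real sequence in $\ell^2(\Lambda)$ is the restriction of some $g\in\mathcal E_{M\pi}\subset\mathcal E_{2\omega}$. This is periodic nonuniform sampling~\cite{papoulis}: in frequency, it amounts to inverting the Vandermonde matrix of the distinct numbers $e^{2\pi\ii\theta_i}$.

Let $g_+$ be the part of $g$ with spectrum in $[\omega,2\omega]$, and set
\[U=2\operatorname{Re}\Big(\frac{2\ii}{\omega}e^{-\ii\omega t}g_+\Big),\qquad Y=g-\omega\sin(\omega t)\,U .\]
Both functions lie in $\mathcal E_\omega$. So the restriction of $Y+\omega\sin(\omega t)U$ to $\Lambda$ can be prescribed. After eliminating $d$, this shows that the first two components of the derivative can be prescribed.

For any $U\in\mathcal E_{\Omega-\omega}$, these two components vanish at the triple
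\[(U,\ -\omega\sin(\omega t)U,\ -U|_\Lambda).\]
Taking $U(0)\ne0$ shows that the derivative is onto. Taking $U\ne0$ with $U(0)=0$ gives a vector in its kernel whose first entry is nonzero.

By the implicit function theorem, \eqref{eq:i1}--\eqref{eq:i3} therefore have arbitrarily small solutions with $U\ne0$. For a small enough solution, $x=bU'$ is a nonzero input of finite energy, and $F(t)=t+U(t)$. By~\eqref{eq:i1}, train $i$ consists of the points $\lambda+d_\lambda$ with $\lambda\in\theta_i+\Z$. By~\eqref{eq:i2}, the function $H(t)=\cos\omega t+Y(t)$ equals $\cos\omega\theta_i$ on that train. It is nonconstant because $Y\in L^2$, and Lemma~\ref{lem:amb} applies.
\end{proof}

\end{document}
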